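\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{{\cal G}}
\newcommand{\V}{{\cal V}}
\newcommand{\E}{{\cal E}}
\newcommand{\F}{{\cal F}}
\newcommand{\A}{{\cal A}}
\newcommand{\sB}{{\sf B}}
\newcommand{\sK}{{\sf K}}
\newcommand{\ex}{{\mathbb E}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Exactness for Loop Corrections\\
to Bethe Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the $k$-th Montanari--Rizzo correction to Bethe
approximation is exact for Ising models on finite graphs with at most $k$
independent loops. The equations of the scheme are solved on the branch that
comes from infinite temperature; examples show that some such choice is
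necessary. The proof rests on a single count of edges and uses no property of
Bethe approximation.

We then consider two applications. On an arbitrary finite graph, the $k$-th
correction reproduces all high-temperature diagrams with at most $k$ loops. For
the spin glass on random graphs (zero field, high-temperature phase, symmetric
couplings with all exponential moments) we prove the predicted $1/N$ correction
to the free energy density, with remainder $O(N^{-2})$.
\end{abstract}

\section{Introduction}

Bethe approximation (BA) \cite{Bethe}, known in inference as belief propagation
\cite{Pearl}, assumes that the neighbors of a spin become independent when that
spin is taken away. This is true on trees, and loops spoil it. Cluster
variational methods \cite{Kikuchi} correct for the short loops, while the loop
series \cite{CC} writes the whole error as a sum over subgraphs.

Montanari and Rizzo \cite{MR} proposed a recursive remedy. One removes a site,
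estimates the correlations among its neighbors, and inserts them in a set of
exact consistency equations. Starting from BA and repeating this step $k$ times
gives the approximation of order $k$. Their main general claim is that the
result is exact on graphs with at most $k$ independent loops.

The argument in \cite{MR} is written out for one loop. It takes as known that BA
is exact on trees, examines separately the sites on the loop and off the loop,
and checks apart that three-point correlations can be dropped. For more loops an
induction is announced. The general claim is quoted from \cite{MR} in
\cite{RWK}, and the two-case argument for one loop is adapted to a related
algorithm in \cite{MK}. We know of no other proof.

Here we also remove sites and argue by induction, and we keep the observation of
\cite{MR} that correlations between different components are correctly set to
zero. The simplification is to look at one correlation at a time, rather than at
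one site at a time. A single inequality, Eq.~(\ref{eq:count}), then replaces the
three ingredients just listed, at all orders at once. The induction starts from
an empty statement, and the exactness of BA on trees comes out as the case
$k=0$.

We also settle a point left open in \cite{MR}. The true magnetizations solve the
consistency equations, but they need not be the only solution, even on a
triangle. We select the solution by continuation from infinite temperature. With
this convention the claim holds for all couplings, fields and temperatures.

Throughout, $\G=(\V,\E)$ is a finite simple graph, $\partial i$ is the set of
neighbors of $i$, and the spins $\sigma_i=\pm1$ have energy
\begin{equation}
E(\sigma)=-\sum_{(ij)\in\E}J_{ij}\sigma_i\sigma_j-\sum_{i\in\V}H_i\sigma_i\,.
\end{equation}
The number of (independent) loops of a connected graph is
$\nu(\G)=|\E|-|\V|+1\ge0$. It counts the edges outside a spanning tree. Since a
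spanning tree of a connected subgraph extends to one of $\G$, no connected
subgraph has more loops than $\G$.

Section \ref{se:general} contains the scheme and the complete proof of its
exactness. Section \ref{se:appl}, which is not needed for that proof, returns to
the two models studied in \cite{MR}: the Ising model on the cubic lattice and
the spin glass on random graphs.

\section{The general approach}
\label{se:general}

We use $t_{ij}=\tanh\beta J_{ij}$ and $\theta_i=\beta H_i$ as independent
parameters, so that the Boltzmann weight is proportional to
$\prod_ie^{\theta_i\sigma_i}\prod_{(ij)}(1+t_{ij}\sigma_i\sigma_j)$. Connected
correlations of distinct sites follow from the magnetizations
$m_j=\av{\sigma_j}$ by differentiation:
\begin{equation}
C_\A=\frac{\partial^{\,n-1}m_{j_1}}{\partial\theta_{j_2}\cdots
\partial\theta_{j_n}}\,,\qquad \A=\{j_1,\dots,j_n\}\,.
\label{eq:fdt}
\end{equation}
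When (\ref{eq:fdt}) is applied to approximate magnetizations, the site $j_1$ may
be chosen by any fixed rule.

Let $P_i$ be the joint law of the neighbors of $i$ in the graph
$\G\setminus i$. It is a polynomial in the cavity magnetizations $M^{(i)}_j$,
$j\in\partial i$, and in the connected correlations $C^{(i)}_\A$,
$\A\subseteq\partial i$, $|\A|\ge2$. For arbitrary values of these variables the
same polynomial defines a signed measure of total mass one. Putting back the
site $i$ with all its edges, we find that
\begin{equation}
m_i\ \mbox{ is the mean of $\sigma_i$ under the weight }\
P_i(\sigma)\,e^{\theta_i\sigma_i}\prod_{l\in\partial i}
(1+t_{il}\sigma_i\sigma_l)\,.
\label{eq:out}
\end{equation}
Now omit the factor $l=j$ from this weight, and call $\sB^{(i)}_j$ and
$\sK^{(i)}_j$ the resulting means of $\sigma_j$ and of $\sigma_i$. The cavity
equations of \cite{MR} are
\begin{equation}
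\sB^{(i)}_j=\sK^{(j)}_i\qquad\mbox{for every ordered pair of neighbors $i,j$}.
\label{eq:cav}
\end{equation}
The true values satisfy them, because both sides are the magnetization of $j$ in
the graph without the edge $(ij)$.

We treat the $C^{(i)}_\A$ as inputs and the $M^{(i)}_j$ as unknowns. If the
inputs vanish, each $P_i$ factorizes and (\ref{eq:cav}) reduces to the Bethe
equations. Whatever the inputs, at $t=0$ the system reads
$M^{(i)}_j=\tanh\theta_j$, and its Jacobian is the identity. By the analytic
implicit function theorem, inputs that are convergent power series in
$(t,\theta)$ therefore determine \emph{exactly one} solution in convergent power
series. This is the solution we shall always take.

The scheme is the following recursion, whose output is one power series $m_j$
for each site.
\begin{center}
\begin{minipage}{0.88\linewidth}\small
\underline{\tt Order($\G$, $k$)}\\[3pt]
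If $k=-1$, output $m_j=0$ for all $j$. Otherwise:
\begin{enumerate}
\item For each $i$, apply (\ref{eq:fdt}) to
{\tt Order($\G\setminus i$, $k-1$)} to get the inputs $C^{(i)}_\A$.
\item Solve (\ref{eq:cav}) for the $M^{(i)}_j$.
\item Output the $m_i$ given by (\ref{eq:out}).
\end{enumerate}
\end{minipage}
\end{center}
Order $0$ is BA, and order $k$ is the routine {\tt Loop} of \cite{MR} with
$\ell=k+1$.\footnote{We number the orders as in \cite{RWK}. Read with the
numbering of its pseudocode, the claim in \cite{MR} is off by one. Indeed, on a
triangle with equal couplings and no field, BA and (\ref{eq:fdt}) give
$C_{12}=(t+t^2)/(1-t^3)$, while the true value is $(t+t^2)/(1+t^3)$.}
In the \emph{truncated} scheme, step 1 at order $k$ also replaces by zero the
inputs with $|\A|>k+1$. For $k=1$ this is `implementation 2' of \cite{MR}.

\begin{theorem}\label{th:main}
Let $k\ge0$, and let every component of $\G$ have at most $k$ loops. Then the
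scheme of order $k$, truncated or not, returns the true magnetizations, hence by
(\ref{eq:fdt}) the true connected correlations. The solution it selects in step
2 consists of the true cavity magnetizations.
\end{theorem}

The true quantities are analytic in all real couplings and fields, and they
satisfy (\ref{eq:cav}) everywhere. So the selected solution continues to every
finite $\beta$, and it remains exact there.

\begin{proof}
The scheme treats each component of a graph as if the others were absent. This
is clear at order $-1$. It passes from one order to the next because
(\ref{eq:cav}) couples only adjacent sites and its solution is unique. In
particular, we may assume that $\G$ is connected.

We use induction on $k$. For $k=-1$ there is nothing to prove, since no
connected graph has $\nu\le-1$. Let $k\ge0$ and $\nu(\G)\le k$, and consider one
input $C^{(i)}_\A$. Unless $\A$ lies within one component $\F$ of
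$\G\setminus i$, both this input and its true value vanish, since
(\ref{eq:fdt}) differentiates with respect to a field in another component. If
$\A$ lies in $\F$, attaching $i$ to $\F$ through $\A$ adds one vertex and $|\A|$
edges, and gives a connected subgraph of $\G$. Thus
\begin{equation}
\nu(\F)+|\A|-1\le k\,.
\label{eq:count}
\end{equation}
As $|\A|\ge2$, we get $\nu(\F)\le k-1$, so the input is exact by induction. As
$\nu(\F)\ge0$, we get $|\A|\le k+1$, so truncation does not discard it.

All inputs being exact, the true cavity magnetizations solve (\ref{eq:cav}). By
uniqueness they are the selected solution, and (\ref{eq:out}) gives the true
$m_i$.
\end{proof}

The value $0$ at order $-1$ played no role. Any initial estimate by convergent
power series that treats components separately leads to the same conclusion.

The choice of a solution, on the other hand, cannot be omitted from the
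statement. We give two ferromagnetic examples with uniform $t$ and uniform
$\eta=\tanh\theta>0$. In both we supply the exact inputs and look for solutions
$M^{(i)}_j=x$.
\begin{enumerate}
\item On the triangle, with pair input $C_2$, Eq.~(\ref{eq:cav}) becomes
\[
\eta t\,(x^2+C_2)+(1-t)\,x-\eta=0\,.
\]
For $t=9/10$ and $\eta=1/3$ one has $C_2=640/1089$, and the roots are $19/33$
and $-10/11$. The first gives the true $m_i=281/363$. The second gives
$m_i=-19/33$.

\item Requiring the $P_i$ to be positive does not restore uniqueness in general.
On the complete bipartite graph $K_{3,3}$, put $\mu_2=x^2+C_2$ and
$\mu_3=x^3+3xC_2+C_3$, with $C_3$ the three-point input. Eq.~(\ref{eq:cav})
becomes
\[
x+t^2\mu_3+2\eta t\mu_2=\eta(1+t^2\mu_2)+2tx\,.
\]
Take $\eta=1/2$ and $t\to1$. The five cavity spins align, with magnetization
$x_0=121/122$, so that $C_2=1-x_0^2<0.017$ and $C_3=-2x_0C_2>-0.033$. The
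equation factors as
\[
(x-x_0)\,\big[(x+\eta)(x+x_0)+2C_2\big]=0\,,
\]
and has a simple root in $(-0.6,-0.5)$. At this root all eight values
\[
8P_i(\sigma)=\prod_{a=1}^3(1+x\sigma_a)
+C_2\Big(\sum_{a<b}\sigma_a\sigma_b+3x\,\sigma_1\sigma_2\sigma_3\Big)
+C_3\,\sigma_1\sigma_2\sigma_3
\]
are positive. Also $P_i({-}{-}{-})>3P_i({+}{+}{+})$, which means $m_i<0$. This
spurious solution persists for $t$ slightly below $1$.
\end{enumerate}

\section{Applications}
\label{se:appl}

We now turn to graphs with many loops. For the first model we draw a consequence
of Theorem \ref{th:main}. For the second we use the operation of putting back a
site to prove a formula that was derived heuristically in \cite{MR}.

\subsection{Ising model on the cubic lattice}

On any finite graph, setting $t_{ij}=0$ in the output of the scheme is the same
as deleting the edge $(ij)$. To see this, use induction on the order. When
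$t_{ij}=0$, the output (\ref{eq:out}) and the equations of the other edges
involve $P_i$ only through its marginal on $\partial i\setminus j$, and likewise
for $P_j$. They are therefore the output and the equations of the graph without
$(ij)$, and uniqueness applies.

The coefficient of a monomial $\prod_et_e^{n_e}$ can thus be computed on its
support $\{e:n_e>0\}$. By Theorem \ref{th:main}, \emph{order $k$ gives the true
coefficient, in every magnetization and connected correlation, whenever each
component of the support has at most $k$ loops.}

For instance, take a finite box in ${\mathbb Z}^d$, $d\ge2$, with $t_{ij}=t$. A
subgraph with a loop has at least $4$ edges. A connected subgraph with two loops
contains either two edge-disjoint cycles, or three internally disjoint paths of
equal parity between two sites. Two sites have at most two common neighbors, so
the smallest case has paths of lengths $1,3,3$. As a series in $t$, the error is
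therefore $O(t^4)$ for BA and $O(t^7)$ after the first correction.

\subsection{Spin glass on random graphs}

Join each pair of $N$ sites independently with probability $p=\gamma/N$, and set
$H_i=0$. The couplings are independent copies of a symmetric variable $J$
\cite{VB}. We write $\tau,\tau_1,\tau_2,\dots$ for independent copies of
$\tanh\beta J$, and $Z$ for the partition function.

\begin{theorem}\label{th:sg}
Assume that $\ex\,e^{q|J|}<\infty$ for all $q$, and that
$\lambda\equiv\gamma\,\ex\,\tau^2<1$. Then
\begin{multline}
\ex\log Z=N\log2+\frac{(N-1)\gamma}{2}\,\ex\log\cosh\beta J\\
+\sum_{r\ge3}\frac{\gamma^r}{2r}\,\ex\log(1+\tau_1\cdots\tau_r)+O(N^{-1})\,.
\label{eq:free}
\end{multline}
\end{theorem}

Divided by $-N$, this is the expansion of $\beta f_N$ in \cite{MR}, in the form
given in \cite{Ferrari}. Guerra and Toninelli \cite{GT} rigorously obtained the
limit law of the free energy on this scale, for bounded couplings and a Poisson
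multigraph. Their limit theorem comes without a rate, and the point of Theorem
\ref{th:sg} is the remainder. Lemma \ref{le:apriori} below adapts their
quadratic replica coupling, and also the device of replacing a denominator by an
extra replica \cite{GT,Talagrand}.

Let $\av{\cdot}$ be the Boltzmann average, over independent replicas, for the
system formed by the first $n\le N$ sites. Put $t_{jl}=0$ on absent edges, and
\[
W_n=2^{-n}\sum_\sigma\prod_{j<l\le n}(1+t_{jl}\sigma_j\sigma_l)\,,\qquad
C_{jl}=\av{\sigma_j\sigma_l}\,,\qquad \chi_j=(C^2)_{jj}\,.
\]
The matrix $C$ is positive semidefinite with unit diagonal, so
$\chi_j^2\le(C^3)_{jj}$ by Cauchy--Schwarz. For a set $S$ of replicas let
$\sigma_j^S=\prod_{a\in S}\sigma^a_j$ and $R_S=N^{-1}\sum_{j\le n}\sigma_j^S$,
and abbreviate $R=R_{12}$. We have
\[
\av{R_S^r}=N^{-r}\sum_{j_1,\dots,j_r}
\av{\sigma_{j_1}\cdots\sigma_{j_r}}^{|S|}\,,
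\]
whence $\av{R_S^4}\le\av{R^4}$ for $|S|\ge2$. The constants $K$ below do not
depend on $n$ or $N$, and remain valid when $\gamma$ is decreased.

For $n<N$, add one more site, called $0$, with couplings $t_l=t_{0l}$. We write
$\ex_0$ for the average over these couplings and $\av{\cdot}'$ for the new
Boltzmann average. If $\sigma_0$ is a free spin under $\av{\cdot}$, then
$\av{f}'=\av{fU}/D$, where $U=\prod_l(1+t_l\sigma_0\sigma_l)$ and
$D=\av U=W_{n+1}/W_n$. With $t_\A$ and $\sigma_\A$ denoting products over $\A$,
expanding $U$ gives
\[
D=1+d\,,\qquad v_j\equiv\av{\sigma_0\sigma_j}'=\frac{u_j+w_j}{D}\,,
\]
\[
d=\sum_{|\A|=2,4,\dots}t_\A\av{\sigma_\A}\,,\qquad u_j=\sum_lt_lC_{lj}\,,\qquad
w_j=\sum_{|\A|=3,5,\dots}t_\A\av{\sigma_\A\sigma_j}\,.
\]
We split $d=d_2+d_*$, where $d_2$ collects the terms with $|\A|=2$.

The variable $L=\prod_{l:\,t_l\ne0}2/(1-|t_l|)$ bounds $U^{\pm1}$, $D^{\pm1}$,
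$|u_j|$ and the degree of the new site. It does not depend on the signs of the
$t_l$, so distinct products $t_\A$ are orthogonal under the weight $L^q$. For
each fixed $q$, the assumption on $J$ gives
$\ex_0L^qt_\A^2\le K(K/N)^{|\A|}$. Summing over $\A$ with the formula for
$\av{R^r}$, and using $|R|\le1$, we obtain
\begin{equation}
\begin{aligned}
\ex_0L^qd^2&\le K\av{R^2}\,,&\qquad
\textstyle\sum_j\ex_0L^qu_j^2&\le KN\av{R^2}\,,\\
\ex_0L^qd_*^2&\le K\av{R^4}\,,&
\textstyle\sum_j\ex_0L^qw_j^2&\le KN\av{R^4}\,.
\end{aligned}
\label{eq:orth}
\end{equation}

\begin{lemma}\label{le:apriori}
For all $n\le N$, we have $\ex\av{R^4}\le K/N^2$ and $\ex\,\Tr C^3\le KN$.
\end{lemma}

\begin{proof}
Let $X_n=\log W_n$ and $\alpha=(1-\lambda)/2$. Averaging over the couplings and
using $1+x\le e^x$,
\[
\ex\,W_n^2\av{e^{\alpha NR^2/2}}\le
4^{-n}\sum_{\sigma^1,\sigma^2}e^{(\alpha+\lambda)NR^2/2}
\le(1-\alpha-\lambda)^{-1/2}\,.
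\]
The last step is Gaussian linearization together with $\cosh x\le e^{x^2/2}$.
The inequality $x^2\le2y^2+4e^{x-y}$ holds for all $x\ge0$ and real $y$. With
$x=\alpha NR^2/2$ and $y=-2X_n$ it gives
\[
N^2\,\ex\av{R^4}\le K(1+\ex X_n^2)\,.
\]
Now $X_{n+1}=X_n+\log D$, where $|\log D|\le L|d|$, $|\log D-d|\le L^2d^2$ and
$\ex_0d=0$. By (\ref{eq:orth}) and Cauchy--Schwarz,
\[
\ex X_{n+1}^2-\ex X_n^2\le K\,\ex\,(1+|X_n|)\av{R^2}
\le\frac KN\,(1+\ex X_n^2)\,.
\]
Since $X_1=0$, it follows that $\ex X_n^2\le K$. This proves the first bound.

For the second, let $Y_n=\ex\,\Tr C^3/n\ge0$ and $g=N^2R_{13}R_{23}$. By
symmetry we can compute $Y_{n+1}$ from the diagonal entry at the new site:
\[
Y_{n+1}=1+2\sum_j\ex\,v_j^2
+\ex\,D^{-3}\av{g\,\sigma_0^1\sigma_0^2\,U^1U^2U^3}\,,
\]
where superscripts label replicas. The sum over $j$ is bounded, by
(\ref{eq:orth}). In the last term write $D^{-3}=4-3\av{U^4}+O(L^5d^2)$. The
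remainder contributes at most $K\,\ex\av{|g|}\av{R^2}\le K$, because
$\ex\av{g^2}\le KN^2$. For $r=3,4$, with $S$ running over the nonempty even
subsets of $\{1,\dots,r\}$ and $\lambda_S=\gamma\,\ex\,\tau^{|S|}$,
\begin{align*}
\ex_0\,U^1\cdots U^r
&=\prod_l\Big(1+\frac1N\sum_S\lambda_S\,\sigma_0^S\sigma_l^S\Big)\\
&=1+\sum_S\lambda_S\,\sigma_0^SR_S+O\Big(\frac1N+\sum_SR_S^2\Big)\,.
\end{align*}
This remainder also contributes $O(1)$. Among the explicit terms, only
$S=\{1,2\}$ survives the average against $\sigma_0^1\sigma_0^2$. As
$\av{gR_{12}}=\Tr C^3/N$, we get $Y_{n+1}\le\lambda Y_n+K$, and $Y_n$ is
bounded.
\end{proof}

The next lemma says that the edges of the new site contribute additively.
Consider even functions $\varphi\in C^4({\mathbb R})$ with $\varphi(0)=0$, and
put $\|\varphi\|=\max_{2\le r\le4}\sup|\varphi^{(r)}|$.

\begin{lemma}\label{le:add}
For such $\varphi$, and uniformly in $n<N$,
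\[
\sum_j\ex\,\varphi(v_j)=\sum_{j,l}\ex\,\varphi(t_lC_{lj})+O(\|\varphi\|/N)\,.
\]
\end{lemma}

\begin{proof}
We may take $\|\varphi\|=1$. Let $x_{lj}=t_lC_{lj}$ and
$s_j=\sum_{l<m}|x_{lj}x_{mj}|$. We first check that
\begin{equation}
\sum_j\ex\,L^q\big(w_j^2+u_j^2d^2+s_j^2\big)\le K/N\,.
\label{eq:small}
\end{equation}
For $w_j^2$ and $u_j^2d_*^2$ this follows from (\ref{eq:orth}) and Lemma
\ref{le:apriori}. Since at most $L$ of the $t_l$ are nonzero, Cauchy--Schwarz
bounds each of $u_j^2$, $d_2^2$, $s_j^2$ by $L^2$ times the sum of the squares
of its terms. Hence
\[
\sum_j\ex_0L^q(u_j^2d_2^2+s_j^2)\le\frac K{N^3}\Big(\sum_l\chi_l\Big)^2
+\frac K{N^2}\sum_l\chi_l^2\le\frac K{N^2}\,\Tr C^3\,,
\]
and (\ref{eq:small}) follows from Lemma \ref{le:apriori}.

Put $z_j=w_j-u_jd$, so that $v_j=u_j+z_j/D$. We have $|\varphi'(x)|\le|x|$ and
$|\varphi'(x+y)-\varphi'(x)-\varphi'(y)|\le|xy|$. Taylor's formula and
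$1/D=1-d/D$ then give
\[
\varphi(v_j)=\varphi(u_j)+z_j\sum_l\varphi'(x_{lj})
+O\big(L^2z_j^2+L|z_ju_jd|+|z_j|s_j\big)\,.
\]
By (\ref{eq:small}), the remainders contribute $O(1/N)$ in total.

For the first term we use
\[
\big|\tfrac12\varphi(x+y)+\tfrac12\varphi(x-y)-\varphi(x)-\varphi(y)\big|
\le x^2y^2\,.
\]
This holds because the function on the left is even in each variable, vanishes
on the axes, and has $\partial_x^2\partial_y^2$ bounded by $1$. Adding the
symmetric variables $x_{lj}$ one at a time, we find
$\ex\,\varphi(u_j)=\sum_l\ex\,\varphi(x_{lj})+O(\ex\,s_j^2)$.

It remains to bound the second term. Since $\varphi'$ is odd, averaging over
signs keeps only the monomials of $z_j$ that are odd in $t_l$ and even in all
other couplings. These are $-t_lt_m^2C_{lm}C_{mj}$ with $m\ne l$. Therefore
\[
\ex_0\,z_j\varphi'(x_{lj})=-\frac{\lambda^2}{N^2}
\big[\varphi''(0)C_{lj}+O(C_{lj}^2)\big]\sum_{m\ne l}C_{lm}C_{mj}\,.
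\]
On summing over $j$ and $l$, the part linear in $C_{lj}$ produces
$\Tr C^3-\Tr C^2$. The other part produces $O(\sum_l\chi_l^2)$, because
$\sum_m|C_{lm}C_{mj}|\le(\chi_l+\chi_j)/2$. Both have expectation $O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sg}]
Let $\Phi_n(\varphi)=\sum_{j\le n}\ex\,\varphi(C_{1j})$ and
$T\varphi(x)=\gamma\,\ex\,\varphi(\tau x)$, so that
$\|T\varphi\|\le\lambda\|\varphi\|$. Lemma \ref{le:add} reads
\[
\Phi_{n+1}(\varphi)=\varphi(1)+\frac nN\,\Phi_n(T\varphi)+O(\|\varphi\|/N)\,.
\]
We iterate down to $\Phi_1(\varphi)=\varphi(1)$. Using
$0\le1-\prod_{m=1}^r(1-m/N)\le r^2/N$, we get
\begin{equation}
\Phi_N(\varphi)=\sum_{r\ge0}T^r\varphi(1)+O(\|\varphi\|/N)\,.
\label{eq:paths}
\end{equation}

Take $\varphi(x)=\ex\log(1+\tau x)$ on $[-1,1]$, extended to an even function
with $\|\varphi\|<\infty$. Let $\hat\ex$ be the expectation in the $N$-site
system conditioned on the absence of the edge $(12)$. Inserting this edge
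multiplies $W_N$ by $1+\tau C_{12}$, so
\[
\frac{\rm d}{{\rm d}\gamma}\,\ex\log W_N
=\frac{N-1}2\,\hat\ex\,\varphi(C_{12})\,.
\]
The insertion also turns $C_{12}$ into $(C_{12}+\tau)/(1+\tau C_{12})$. The
function $x\mapsto\ex\,\varphi\big((x+\tau)/(1+\tau x)\big)$ is even and has
bounded second derivative on $[-1,1]$, so it equals
$\ex\,\varphi(\tau)+O(x^2)$. Moreover $\hat\ex\,C_{12}^2\le K/N$ by Lemma
\ref{le:apriori}. Splitting according to the presence of the edge therefore
gives
\[
\Phi_N(\varphi)=\varphi(1)+T\varphi(1)
+(N-1)(1-p)\,\hat\ex\,\varphi(C_{12})+O(1/N)\,.
\]
Comparing with (\ref{eq:paths}),
\[
\frac{\rm d}{{\rm d}\gamma}\,\ex\log W_N
=\frac12\sum_{r\ge2}\gamma^r\,\ex\log(1+\tau_1\cdots\tau_{r+1})+O(1/N)\,.
\]
Integrating from $\gamma=0$, and using
$Z=2^NW_N\prod_{(ij)\in\E}\cosh\beta J_{ij}$, we obtain (\ref{eq:free}).
\end{proof}

\end{document}
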